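# Randomized black-box QP-free methods need linearly many linear systems to find an exact feasible descent direction at a degenerate point

Claude

*Autonomous unpublished manuscript*

**Abstract.** QP-free methods replace the quadratic subproblem of constrained optimization by a few linear systems. If the active gradients are linearly independent, two systems give either Karush–Kuhn–Tucker multipliers or a feasible descent direction. We determine the cost of this task without linear independence, for methods that access the constraint Jacobian only through linear systems containing it and its transpose once each. Suppose that $m>n$ active gradients span $\mathbb R^n$ and satisfy the Mangasarian–Fromovitz condition. Then $\Theta(\min\{n,m-n\})$ systems are necessary and sufficient for randomized methods, even with unlimited computation between the systems. For $m=3n/2$ the lower bound holds on average over an explicit family with Gaussian gradients, and it persists at accuracy $\exp(-O(n^2\log n))$. In this model and at this accuracy, linear programming with $O(n)$ variables and constraints has randomized complexity $\Theta(n)$.

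## 1. Introduction

Consider the problem
$$
\min f(x)\quad\text{s.t.}\quad G(x)=(g_1(x),\dots,g_m(x))^T\le 0, \tag{NLP}
$$
with smooth functions on $\mathbb R^n$. A feasible point $x$ is a Karush–Kuhn–Tucker (KKT) point if some $\lambda\ge0$ satisfies $\nabla f(x)+\nabla G(x)\lambda=0$ and $\lambda^TG(x)=0$.

Panier, Tits and Herskovits [12] and Qi and Qi [13] developed feasible methods for (NLP) that solve no inequality constrained quadratic program (QP). Each iteration solves a fixed number of systems
$$
\begin{bmatrix}H&A\\ D_1A^T&D_2\end{bmatrix}\begin{bmatrix}d\\ \lambda\end{bmatrix}=r,\qquad A=\nabla G(x), \tag{1}
$$
where $H$ estimates the Hessian of the Lagrangian and $D_1,D_2$ are diagonal. The convergence theory assumes that the active gradients are linearly independent. Zhang, Li and Zhao [16] set out to remove this assumption by smoothing and regularizing (1). They also observed that their matrix becomes nearly singular when the assumption fails. Their work raises a question about the whole approach: without linear independence, how many linear systems does it take to do the work of one QP?

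Suppose that all $m$ constraints are active at $x$, and put $b=-\nabla f(x)$. By the Farkas lemma, exactly one of the following exists:
$$
\lambda\ge0\ \text{ with }A\lambda=b,\qquad\text{or}\qquad d\ \text{ with }A^Td\le0,\ b^Td>0. \tag{2}
$$
We call such a $d$ a feasible descent direction, and we call the task of finding $\lambda$ or $d$ Problem (D). A primal–dual solution of the single subproblem
$$
\min\ \tfrac12|d|^2-b^Td\quad\text{s.t.}\quad A^Td\le0 \tag{3}
$$
solves Problem (D). The Mangasarian–Fromovitz constraint qualification (MFCQ) says that $A^Td<0$ for some $d$.

Let us recall some related results. The number of linear systems is a standard measure of complexity for interior point methods; see Lee and Sidford [10] for upper bounds. The lower bounds of Todd and Ye [14], Deza et al. [6] and Allamigeon et al. [1] concern particular classes of interior point trajectories. Mulmuley's parallel lower bound [11] restricts the arithmetic that an algorithm may perform. Bounds that allow arbitrary computation are known for methods using only products with the matrix and its transpose [2,5,7]. They do not carry over to QP-free methods: one linear system already solves the regression and equation problems of [2,5].

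In this paper a method may choose arbitrary linear systems in which $A$ and $A^T$ occur once each. It may randomize and compute without limit, but it has no other access to $A$. We prove the following.

* For $A$ of rank $n<m$ satisfying MFCQ, Problem (D) has randomized complexity $\Theta(\min\{n,m-n\})$ (Theorem 5.3). Under linear independence two systems suffice.
* Let $m=3n/2$ and $k\le cn$, with $n$ large. On an explicit random family, $k$ systems are unlikely to find a feasible descent direction, or to reduce the KKT residual of (3) below $\exp(-Ck^2\ln n)$. They also cannot reliably test stationarity at that accuracy (Theorem 5.1).
* Linear programming with $O(n)$ variables and constraints needs $\Omega(n)$ systems at accuracy $\exp(-O(n^2\ln n))$, even from a known interior point (Corollary 5.2). Up to a constant factor, nothing beats reading $A$ row by row.

These results concern exact or very accurate answers. They give no growing lower bound at accuracy $1/\mathrm{poly}(n)$.

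The test problems hide a sparse nonnegative multiplier behind a Gaussian matrix, as in Donoho and Tanner [8]. The entries of the multiplier lie on widely separated levels. Measuring progress along a hidden chain is a familiar device [15], as is conditioning a Gaussian matrix on earlier queries [2]. The new difficulty is that the solution of a linear system depends nonlinearly on all of $A$, so the conditional law of $A$ is not Gaussian. We show that it acquires a polynomial weight, control the complex zeros of that weight, and deduce that one system uncovers a bounded number of levels on average.

Section 2 describes the class of algorithms and gives the upper bounds. Section 3 introduces the test problems and some preliminary results. Section 4 bounds the progress made by one system. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2. Algorithm

We write $|\cdot|$ for the Euclidean or Frobenius norm, real or complex. The vector of ones is $e$, the unit vectors are $e_p$, and $P_Y$ is the orthogonal projection onto a subspace $Y$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

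**Algorithm 2.1** (general black-box QP-free method).

*Step 0. Initialization.* Receive $n,m,b$ and an independent random seed. The matrix $A\in\mathbb R^{n\times m}$ is unknown.

*Step 1. Call.* Choose square matrices $P,Q$ of order $m+n$ and a vector $r$. They define the system
$$
M(A)\begin{bmatrix}\lambda\\ d\end{bmatrix}:=P\begin{bmatrix}\lambda\\ d\end{bmatrix}+Q\begin{bmatrix}A\lambda\\ A^Td\end{bmatrix}=r. \tag{4}
$$
If $M(A)$ is singular, receive the answer "singular". Otherwise receive the exact vectors $\lambda,d,A\lambda,A^Td$.

*Step 2. Update.* Either stop with an output, or return to Step 1.

All choices are arbitrary Borel functions of the information received so far.

**Remark 2.2.** No symmetry, definiteness or conditioning is required in (4). Thus (1) is one call for any $H,D_1,D_2$. So are the products $A\lambda$ and $A^Td$, weighted least squares problems, primal–dual Newton systems, working set systems and simplex basis systems.

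A square system may also contain auxiliary unknowns whose coefficient columns do not involve $A$. If these columns are dependent, the system is singular. Otherwise, eliminating the auxiliary unknowns leaves one call.

**Lemma 2.3.** *Problem (D) can be solved with $n$ calls. If $\operatorname{rank}A=m$, two calls suffice. If $\operatorname{rank}A=n$, then $m-n+2$ calls suffice with probability one.*

**Proof.** The products $A^Te_1,\dots,A^Te_n$ reveal $A$.

Let $\operatorname{rank}A=m$, and solve $d+A\lambda=b$, $A^Td=0$. We are done if $d\ne0$ or $\lambda\ge0$. Otherwise solve $d'+A\lambda'=0$, $A^Td'=\min(\lambda,0)$. Then $b^Td'=|\min(\lambda,0)|^2>0$.

Let $\operatorname{rank}A=n$, and use the nonsingular system $\lambda+A^Td=r_1$, $A\lambda=r_2$. The right-hand side $(0,b)$ gives $\lambda^0$ with $A\lambda^0=b$. Next, $m-n$ right-hand sides $(r_1,0)$ with independent Gaussian $r_1$ almost surely give a basis of $\ker A$. Without further calls we find either $\lambda\ge0$ in $\lambda^0+\ker A$, or $v\le0$ with $v\perp\ker A$ and $v^T\lambda^0>0$. In the second case, the right-hand side $(v,0)$ gives $d$ with $A^Td=v$ and $b^Td>0$. □

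## 3. Test problems and preliminary results

In this section we define the random problems and describe what an algorithm knows about them. Let $n$ be even and larger than a suitable absolute constant. Let $m=3n/2$, and let $J$ be an integer with $2\le J\le n/100$. Put
$$
\theta=n^{-20},\qquad \Lambda=\theta^{-2J},\qquad \delta=\Lambda^{-20},\qquad \varepsilon=\delta^{3J}.
$$
Choose independently:

* a standard Gaussian matrix $A$, with columns $a_p$, and a standard Gaussian vector $g\in\mathbb R^n$;
* for each *level* $i=1,\dots,J$, indices $p_i,p_i'$ uniform in $\{1,\dots,m\}$ and coefficients $\xi_i,\xi_i'$ uniform in $[1,2]$;
* a uniform bit $\sigma\in\{0,1\}$.

Define
$$
s_i=\xi_ie_{p_i}+\xi_i'e_{p_i'},\qquad \hat\mu=\sum_{i=1}^J\delta^is_i,\qquad \mu=\hat\mu-\sigma\varepsilon e,\qquad b=A\mu+\varepsilon^2g. \tag{5}
$$
The bit $\sigma$ is needed only for the result on testing stationarity. We use the following properties.

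(A1) $|A|\le2n$, and all $\xi_i,\xi_i'$ lie in $[1+\theta,2-\theta]$.

(A2) For every $d\in\mathbb R^n$, at least $c_0m$ indices $p$ satisfy $|a_p^Td|\ge c_0|d|$.

(A3) $|g|\le n$, and $|Au-\gamma g|\ge|(u,\gamma)|$ whenever $\gamma\ge0$ and $u_p\ge0$ for all $p\notin\operatorname{supp}\hat\mu$.

An outcome satisfying (A1) and (A2) is called *regular*.

**Lemma 3.1.** *For a suitable $c_0$, (A1)–(A3) hold with probability at least $1-n^{-5}$.*

**Proof.** Property (A1) and the bound on $|g|$ follow from Gaussian tail bounds and a union bound.

For $l\ge n$, the least singular value of an $n\times l$ standard Gaussian matrix is at least $\sqrt l-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ [4]. Take $x=\sqrt n/10$ and a small $c$. By a union bound, with probability $1-e^{-\Omega(n)}$ every submatrix obtained by deleting $\lfloor cm\rfloor$ columns of $A$ has least singular value at least $\sqrt n/10$. Given $d$, delete the columns with the largest $|a_p^Td|$. Some remaining column, and hence each deleted one, has $|a_p^Td|\ge|d|/13$. This gives (A2).

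Let $B$ be a standard Gaussian matrix with $n$ rows, $\mathcal K$ a closed convex cone, and $z$ a standard Gaussian vector. Gordon's theorem [9] gives, with probability at least $1-e^{-x^2/2}$,
$$
\min_{v\in\mathcal K,\ |v|=1}|Bv|\ge\sqrt{n-1}-\big(\mathbb E|\operatorname{proj}_{\mathcal K}z|^2\big)^{1/2}-x .
$$
For the cone in (A3), the expectation is at most $(m+1)/2+J\le0.77n$. Taking $B=[A,-g]$ and $x=\sqrt n/20$ proves (A3). □

From now on we fix the seed, so that the algorithm is deterministic. All bounds will be uniform in the seed.

Let $\tau_t$ consist of $b$ and the first $t$ answers. Let $X_t\subset\mathbb R^m$ and $Y_t\subset\mathbb R^n$ be the spans of the returned vectors $\lambda$ and $d$, respectively. Put
$$
\mathcal L_t=\{E: EX_t=0,\ E^TY_t=0\},\qquad \mathcal A_t=A+\mathcal L_t .
$$
These spaces are determined by $\tau_t$. A system is called *solved* if its answer was not "singular".

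**Lemma 3.2.** *Fix a call and an affine space $\mathcal A$ of matrices on which $\det M\not\equiv0$. Let $A$ have density $\pi$ on $\mathcal A$. For almost every answer $(\lambda,d,A\lambda,A^Td)$, the conditional law of $A$ on*
$$
\mathcal A'=\{A'\in\mathcal A: A'\lambda=A\lambda,\ A'^Td=A^Td\}
$$
*has density proportional to $\pi|D|$. Here $D$ is a polynomial of degree at most $\dim\mathcal A-\dim\mathcal A'$ that does not depend on $\pi$. It is nonzero at every complex point of $\mathcal A'$ where $\det M\ne0$.*

**Proof.** The answer is a rational map $\rho$ on $\{\det M\ne0\}$. Its level sets are the intersections of this set with the spaces $\mathcal A'$. Let $l$ be the maximal rank of its derivative. This rank is attained outside a proper algebraic subset of $\mathcal A$.

Consider a point where the rank is $l$. By the constant rank theorem, at nearby points $a$ the direction space of $\mathcal A'$ is $\ker\rho'(a)$, and it has a smooth basis $B(a)$. Choose a small $l$-dimensional disc $\Theta$ through the point on which $\rho$ is an injective immersion. Put $\Psi(a,y)=a+B(a)y$ for $a\in\Theta$. For real or complex $y$,
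$$
\rho(\Psi(a,y))=\rho(a)\quad\text{whenever }\det M(\Psi(a,y))\ne0. \tag{6}
$$
Hence $\Psi$ maps the real pairs with $\det M(\Psi(a,y))\neq0$ bijectively onto $\rho^{-1}(\rho(\Theta))$.

Only $l$ columns of $\Psi'$ depend on $y$, and they do so affinely. Thus $D=\det\Psi'$ has degree at most $l$ in $y$. Suppose that $\Psi'(\dot a,\dot y)=0$ for a complex vector $(\dot a,\dot y)$, at a point where (6) holds. Differentiating (6) gives $\dot a=0$, and then $\dot y=0$. So $D\ne0$ there.

The change of variables formula and Fubini's theorem now prove the assertion on $\rho^{-1}(\rho(\Theta))$. Countably many such unions of level sets cover almost all of $\mathcal A$. □

**Corollary 3.3.** *Given $\tau_t$, the joint law of $A$, the level variables and $\sigma$ has density proportional to*
$$
e^{-|A|^2/2}\,|D_t(A)|\,\exp\!\big(-|A\mu-b|^2/(2\varepsilon^4)\big) \tag{7}
$$
*with respect to the product of Lebesgue measure on $\mathcal A_t$ and the original law of the other variables. The polynomial $D_t$ depends only on $\tau_t$ and has degree at most $nm$. It is nonzero at every complex point of $\mathcal A_t$ at which all solved systems are nonsingular.*

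**Proof.** For $t=0$ this is Bayes' formula, with $D_0=1$. Given $\tau_t$, the next call is fixed and its answer depends only on $A$. If it is singular on all of $\mathcal A_t$, nothing changes. Otherwise apply the change of variables of Lemma 3.2 for each value of the other variables. The degrees add up to at most the codimension of $\mathcal A_t$. □

The next two lemmas use the Brudnyi–Ganzburg inequality [3]. If $F$ is a real polynomial of degree at most $l$, $\mathcal B\subset\mathbb R^N$ is a convex body and $\mathcal E\subset\mathcal B$ has positive measure, then
$$
\sup_{\mathcal B}|F|\le\big(4N\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal E\big)^l\sup_{\mathcal E}|F|.
$$
In particular,
$$
|F|\ge(8N)^{-l}\sup_{\mathcal B}|F|\quad\text{on at least half of }\mathcal B. \tag{8}
$$

**Lemma 3.4.** *Let $a$ have density proportional to $e^{-|a|^2/2}|D(a)|$ on an affine subspace of dimension at most $N$ of a Euclidean space. Let $D$ and $F$ be real polynomials of degree at most $N$. Call $a$ bad if $|a|\le N$ and*
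$$
|F(a+E)-F(a)|>|F(a)|/2
$$
*for some complex direction $E$ of the subspace with $|E|\le\theta$. Then $a$ is bad with probability at most $CN^6\theta$.*

**Proof.** We may assume $F\not\equiv0$ and ignore the null set where $F(a)=0$. At a bad point, write $F(a+E)=\sum_lF_l(E)$ with $F_l$ homogeneous of degree $l$. For some $l\ge1$ we have $|F_l(E)|>3^{-l}|F(a)|$. For real $x,y$,
$$
F_l(x+\mathrm iy)=\frac{2^l}{2\pi}\int_0^{2\pi}F_l(x\cos\alpha+y\sin\alpha)\,e^{\mathrm il\alpha}\,d\alpha .
$$
Hence the supremum of $|F_l|$ on the real unit ball exceeds $(6\theta)^{-l}|F(a)|$.

By (8) and homogeneity, a uniform real unit direction $v$ satisfies $|F_l(v)|\ge(48N\theta)^{-l}|F(a)|$ with probability at least $1/2$. If $R$ is the least modulus of a root of $z\mapsto F(a+zv)$, then $|F_l(v)|\le(N/R)^l|F(a)|$. For these directions, therefore, $R\le48N^2\theta$.

It remains to bound, for fixed $v$, the probability that $|a|\le N$ and $R\le48N^2\theta$. Condition on a line parallel to $v$, with coordinate $x=a^Tv$. The event is contained in at most $N$ intervals of length $96N^2\theta$. The conditional density is proportional to $e^{-x^2/2}|D|$.

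For $|x|\le N$, the Gaussian factor varies by a bounded ratio on $I=[x,x+1/N]$. Markov's inequality for the derivative of a polynomial gives $\int_I|D|\ge\max_I|D|/(8N^3)$. So the normalized density at $x$ is at most $CN^3$, and the bound follows. □

For a polynomial map $\Gamma$ of degree at most two between Euclidean spaces, let $\|\Gamma\|$ be the largest of the norms of its constant, linear and symmetric bilinear parts.

**Lemma 3.5.** *Let $y^1,\dots,y^m$ lie in a Euclidean space. Suppose that, for every $d$ in that space, at least $c_0m$ indices satisfy $|d^Ty^p|\ge c_0|d|$. Let $p,p',\xi,\xi'$ be distributed as the variables of one level. Then every such map $\Gamma$ satisfies*
$$
\Pr\{|\Gamma(\xi y^p+\xi'y^{p'})|\ge c_1\|\Gamma\|\}\ge c_1 .
$$

**Proof.** After composing with a suitable unit functional, we may assume that $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$ is scalar. As a polynomial in $(\xi,\xi')$, the quantity $\Gamma(\xi y^p+\xi'y^{p'})$ has among its coefficients $\Gamma_0$, $\Gamma_1(y^p)$ and $2\Gamma_2(y^p,y^{p'})$. Apply the hypothesis once to $\Gamma_1$, or successively to the two arguments of $\Gamma_2$. With probability at least $c_0^2$, one of these coefficients has modulus at least $c_0^2\|\Gamma\|$. Equivalence of norms on bivariate quadratics, together with (8) on $[1,2]^2$, completes the proof. □

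## 4. Progress of one call

In this section we show that one call passes only a bounded number of levels on average (Theorem 4.4). Let $\Pi_j$ be the $m\times2j$ matrix with columns $e_{p_i},e_{p_i'}$, $i\le j$. A level $j$ is *safe at time $t$* if the following hold.

(S1) $\operatorname{dist}(\mu,X_t)\ge\delta^j$.

(S2) $|\Pi_j^TA^Td|\ge\theta^j|d|$ for all $d\in Y_t$.

(S3) Every system solved in the first $t$ calls is nonsingular at $A+E$, for all $E$ in the complexification of $\mathcal L_t$ with $|E|\le\theta^j$ and $|E\mu|\le\delta^j$.

Condition (S1) keeps the algorithm away from the multiplier, and (S2) keeps it away from descent directions. Condition (S3) controls the weight in (7).

Every level after a safe level is safe. Let $j_t$ be the least safe level, with $j_t=J$ if there is none. Clearly $j_0=1$.

Fix $t<J$, a transcript $\tau_t$ and a level $j<J$. Write $X=X_t$ and $Y=Y_t$. A *point* is a value of $A\in\mathcal A_t$, of the level variables and of $\sigma$. Its *head* consists of the levels $i\le j$. Its *tail* consists of the other levels and $\sigma$. The tail contributes to $\mu$ the vector
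$$
s=\sum_{i>j}\delta^is_i-\sigma\varepsilon e,\qquad |s|\le5\delta^{j+1}.
$$

We now group points so that the tail can vary while $\tau_t$ and $A\mu$ stay fixed. The matrix $P_YA$ is the same at all points. When (S2) holds for $j$, define a linear map $u$ on $\mathbb R^m$ by
$$
u(v)=v-\Pi_jz(v),
$$
where $z(v)$ is the least-norm solution of $P_YA\Pi_jz=P_YAv$. Then $Au(v)\in Y^\perp$ for every $A\in\mathcal A_t$.

Put $h=\mu-u(s)$. This vector is the head part of the sum in (5) with shifted coefficients $\bar\xi_i,\bar\xi_i'$. Each shift is $\delta^{-i}$ times the corresponding entry of $z(s)$. If $h\notin X$, put
$$
q=\frac{P_{X^\perp}h}{|P_{X^\perp}h|^2},\qquad \bar A=A\big(I+u(s)q^T\big).
$$
Then $q^Th=1$, $\bar A\in\mathcal A_t$ and $\bar Ah=A\mu$.

The *label* of the point consists of its head indices, the shifted head coefficients and $\bar A$. The label determines $u$, $h$ and $q$. A *$j$-fibre* is the set of points with a given label. It is *good* if it contains a regular point $\omega_0$ at which $j$ is safe. We denote the matrix at $\omega_0$ by $A_0$.

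**Lemma 4.1.** *A good $j$-fibre has the following properties.*

1. *It contains exactly one point for each tail. At this point*
$$
\mu=h+u(s),\qquad A=\bar A-wq^T,\qquad w=\frac{\bar Au(s)}{1+q^Tu(s)}\in Y^\perp. \tag{9}
$$
*Any two of its points satisfy*
$$
|A-A'|\le\Lambda\delta,\qquad|\mu-\mu'|\le\Lambda\delta^{j+1},\qquad|(A-A')\mu|\le\Lambda\delta^{j+1}. \tag{10}
$$
2. *Given $\tau_t$ and the fibre, the tail has a density between $1-1/n$ and $1+1/n$ with respect to its original law.*
3. *If a level $i\le j$ is safe at one of its points, then $i+1$ is safe at all its points.*

**Proof.** By (A1) and (S2) at $\omega_0$, we have $|z(v)|\le2n\theta^{-j}|v|$. Hence
$$
|z(v)|,\ |u(v)|\le n^{-10}\Lambda|v|.
$$
Condition (S1) at $\omega_0$ now gives $|q|\le2\delta^{-j}$, and then $|\bar A|\le3n$. For every vector $s$ with $|s|\le5\delta^{j+1}$, it follows that
$$
|q^Tu(s)|\le\Lambda\delta,\qquad |w|\le n^{-8}\Lambda\delta^{j+1}. \tag{11}
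$$
In particular $I+u(s)q^T$ is invertible, and inverting it gives (9). The head coefficients obtained by undoing the shift differ from those of $\omega_0$ by at most $\Lambda\delta<\theta$, so they lie in $[1,2]$. The estimates (10) follow from these bounds and $q^T\mu=1+q^Tu(s)$. This proves part 1.

For part 2, fix the tail and change variables from the point to its label. The head coefficients are translated. For fixed coefficients, the map $A\mapsto\bar A$ is affine on $\mathcal A_t$, with determinant
$$
(1+q^Tu(s))^{n-\dim Y}=1+O(n\Lambda\delta).
$$
Now consider the three factors in (7). The last is constant on the fibre, because $A\mu=\bar Ah$. The first varies by a factor $1+O(n\Lambda\delta)$.

For the middle factor, (10), condition (S3) at $\omega_0$ and Corollary 3.3 show that the polynomial
$$
\zeta\mapsto D_t\big(A_0+\zeta(A-A_0)\big)
$$
has no complex root with $|\zeta|\le(\Lambda^2\delta)^{-1}$. Factoring it gives $D_t(A)/D_t(A_0)=1+O(nm\Lambda^2\delta)$. All these errors are $o(1/n)$, which proves part 2.

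For part 3, let $i$ be safe at $(A,\mu)$, and let $(A',\mu')$ belong to another point of the fibre. Condition (S1) for $i+1$ follows from (10). Condition (S2) for $i$ depends only on $\tau_t$ and the head indices, so it is preserved. Finally, if $|E|\le\theta^{i+1}$ and $|E\mu'|\le\delta^{i+1}$, then (10) gives
$$
|E+A'-A|\le\theta^i,\qquad |(E+A'-A)\mu|\le\delta^i .
$$
This proves (S3) for $i+1$. □

Let $M$ be the matrix of call $t+1$; as a function of $A$, it is determined by $\tau_t$. Using coordinates in an orthonormal basis of $Y^\perp$, expand
$$
\det M(A-vq^T)=\sum_{|\alpha|\le2}F_\alpha(A)\,v^\alpha,\qquad v\in Y^\perp. \tag{12}
$$
The degree in $v$ is at most two, because a rank-one change of $A$ changes $M(A)$ by rank at most two.

Call a point *stable* if, for every $j$ for which $q$ is defined and every $\alpha$,
$$
|F_\alpha(A+E)-F_\alpha(A)|\le|F_\alpha(A)|/2 \tag{13}
$$
for all complex $E\in\mathcal L_t$ with $E\mu=0$ and $|E|\le\theta$.

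**Lemma 4.2.** *The probability of being regular but not stable is $O(n^{-5})$.*

**Proof.** Condition on $\tau_t$, the level variables, $\sigma$ and $A\mu$. This fixes $q$ for every $j$. By (7), $A$ has density proportional to $e^{-|A|^2/2}|D_t(A)|$ on an affine space with directions $\{E\in\mathcal L_t:E\mu=0\}$. Apply Lemma 3.4, with $N=nm$, to the at most $Jn^2$ polynomials $F_\alpha$. The total probability is $O(n^{15}\theta)$. □

**Lemma 4.3.** *On every good $j$-fibre,*
$$
\mathbb E\big[(j_{t+1}-j)_+\mathbf 1_{\rm stable}\mid\tau_t,\ \text{fibre}\big]\le C .
$$

**Proof.** By Lemma 4.1(3), level $j+1$ is safe at time $t$ throughout the fibre. Where the new system is singular, $j_{t+1}=j_t\le j+1$. So we need only consider points where it is solved, and we may assume that the fibre contains such a point. By Lemma 4.1(2), we may use the original law of the tail, at the cost of a factor two.

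For $v\in Y^\perp$, let $(\lambda(v),d(v))$ be the solution of the new system at $\bar A-vq^T$. Put
$$
F(v)=\det M(\bar A-vq^T),\qquad Z(v)=F(v)\,P_{Y^\perp}d(v).
$$
By Cramer's rule and the rank-two observation, both are polynomial maps of degree at most two. They depend only on the fibre, and $F\not\equiv0$.

Reveal the levels $i=j+1,j+2,\dots$ in order. We pursue four goals, one after another. We shall see that each new level achieves the current goal with conditional probability at least an absolute constant.

*Goal 1: condition (S1).* Consider the homogeneous equations
$$
M(\bar A)\begin{bmatrix}\lambda\\ d\end{bmatrix}-Q\begin{bmatrix}y\\ \beta q\end{bmatrix}-\gamma r=0
$$
in the unknowns $\lambda,d$, $y\in\mathbb R^n$ and $\beta,\gamma\in\mathbb R$. The substitution $y=v\,q^T\lambda$, $\beta=v^Td$ turns the first two terms into $M(\bar A-vq^T)(\lambda,d)$. Since $F\not\equiv0$, the equations have full row rank. Their solution space therefore has dimension $n+2$. It follows that all vectors $\lambda(v)$ lie in one subspace of dimension at most $n+2$.

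Let $W$ be the sum of this subspace, $X$ and the range of $\Pi_j$. Then $W$ depends only on the fibre, and
$$
X_{t+1}\subset W,\qquad \mu-s\in W,\qquad \dim W\le1.1n .
$$
Since $\sum_p\operatorname{dist}(e_p,W)^2\ge m/4$, at least $m/7$ indices have $\operatorname{dist}(e_p,W)\ge1/3$. If $p_i$ is such an index, then with probability at least $1/2$ over $\xi_i$,
$$
\operatorname{dist}\Big(\sum_{j<l\le i}\delta^ls_l,\ W\Big)\ge\delta^i/12 .
$$
This is the first goal. The rest of the tail has norm at most $5\delta^{i+1}$, so the goal implies $\operatorname{dist}(\mu,X_{t+1})\ge\delta^{i+1}$.

*Goals 2 and 3: fixing the values of $F$ and $Z$.* Let $\Gamma=F$ for Goal 2 and $\Gamma=Z$ for Goal 3. If $Z\equiv0$, then $Y_{t+1}=Y$, and we omit Goals 3 and 4.

Let $w_{i-1}$ be given by (9) with $s$ replaced by $s^-=\sum_{j<l<i}\delta^ls_l$. Subtracting the two defining equations gives
$$
w-w_{i-1}=\frac{(\bar A-w_{i-1}q^T)\,u(s-s^-)}{1+q^Tu(s)} .
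$$
By (11), the matrix in the numerator is within $\Lambda\delta$ of $A_0$. Put $\hat y_i=A_0u(s_i)$. Whatever the rest of the tail,
$$
|\hat y_i|\le\Lambda,\qquad |w-w_{i-1}-\delta^i\hat y_i|\le\Lambda^3\delta^{i+1}\le\tfrac12\delta^{i+1/2}. \tag{14}
$$

We claim that the vectors $y^p=A_0u(e_p)\in Y^\perp$ satisfy the hypothesis of Lemma 3.5. The map $I-u$ vanishes on $\ker P_YA_0$, so its transpose has range in $A_0^TY$. For $d\in Y^\perp$ there is therefore $d'\in Y$ with
$$
(d^Ty^p)_{p=1}^m=A_0^T(d-d').
$$
Since $|d-d'|\ge|d|$, the claim follows from (A2).

Apply Lemma 3.5 to $\tilde\Gamma(y)=\Gamma(w_{i-1}+\delta^iy)$, which is determined before level $i$ is revealed. With probability at least $c_1$,
$$
|\tilde\Gamma(\hat y_i)|\ge c_1\|\tilde\Gamma\|>0 .
$$
This is the goal. On the complex ball of radius $\delta^{1/2}$ about $\hat y_i$, the Lipschitz constant of $\tilde\Gamma$ is at most $C\Lambda\|\tilde\Gamma\|$. So (14) yields
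$$
|\Gamma(w+v)-\tilde\Gamma(\hat y_i)|\le\delta^{1/4}|\tilde\Gamma(\hat y_i)|\quad\text{for complex }v\in Y^\perp,\ |v|\le\tfrac12\delta^{i+1/2}. \tag{15}
$$

*Consequence of Goal 2: condition (S3).* Suppose that Goal 2 is achieved at level $i$ and that the point is stable. The polynomial (12) equals $F(w+v)$. By (15) and Cauchy's estimates,
$$
F_0(A)\ne0,\qquad |F_\alpha(A)|\le2|F_0(A)|\big(4\delta^{-i-1/2}\big)^{|\alpha|}.
$$
Let $E\in\mathcal L_t$ be complex, with $|E|\le\theta^{i+1}$ and $|E\mu|\le\delta^{i+1}$. Write
$$
E=E_1-vq^T,\qquad v=-E\mu/(q^T\mu).
$$
Then $v$ lies in the complexification of $Y^\perp$ and $|v|\le2\delta^{i+1}$. Also $E_1\in\mathcal L_t$, $E_1\mu=0$ and $|E_1|\le\theta$. Using (12) at $A+E_1$ and then (13), we obtain
$$
|\det M(A+E)|\ge\big(\tfrac12-32n^2\delta^{1/2}\big)|F_0(A)|>0 .
$$
Thus the new system satisfies (S3) at level $i+1$. The earlier systems do too, since $j+1$ is safe at time $t$ and $\mathcal L_{t+1}\subset\mathcal L_t$.

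*Goal 4: condition (S2).* By (15) for $Z$, we have $Y_{t+1}=Y\oplus\mathbb R\nu$ for a unit vector $\nu\perp Y$. This vector is within $2\delta^{1/4}$ of a unit vector $\bar\nu\perp Y$ determined by the levels already revealed.

Let $B=\Pi_j^TA_0^T$ and $\bar Y=Y\oplus\mathbb R\bar\nu$. Let $d_*$ be a unit vector minimizing $|Bd|$ on $\bar Y$. By (S2) at $\omega_0$ and the Courant–Fischer theorem,
$$
|B(\beta d_*+d')|\ge\theta^j|d'|\qquad(\beta\in\mathbb R,\ d'\in\bar Y,\ d'\perp d_*).
$$
The fourth goal is a new level $i$ with $|(A_0^Td_*)_{p_i}|\ge c_0$. By (A2), each new level achieves it with probability at least $c_0$.

Suppose it is achieved, and let $d=\beta d_*+d'$ be a unit vector in $\bar Y$. If $|d'|\ge c_0/(8n)$, then $|Bd|\ge c_0\theta^j/(8n)$. Otherwise $|(A_0^Td)_{p_i}|\ge c_0/4$. In both cases $|\Pi_i^TA_0^Td|\ge2\theta^{j+1}$. Replacing $A_0,\bar\nu$ by $A,\nu$ changes this quantity by $O(n^2\delta^{1/4})<\theta^{j+1}$. Hence (S2) holds for $Y_{t+1}$ at level $i$.

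Finally, let $T$ be the number of levels used for the goals, with $T=J-j$ if the levels run out. Then $T$ is stochastically dominated by a sum of four geometric variables with bounded means. At stable points we have shown that $j_{t+1}\le j+T+1$. This proves the lemma. □

**Theorem 4.4.** *There is an absolute constant $C_0$ such that $\mathbb E\,j_t\le1+C_0t$ for $0\le t\le J$.*

**Proof.** Let $t<J$. Given $\tau_t$ and $j<J$, let $\Omega_j$ be the union of the $j$-fibres that contain a regular point with $j_t=j$. This set is semialgebraic, hence measurable, and its fibres are good.

By Lemma 4.1(3), $j_t\le j+1$ on $\Omega_j$. The same lemma gives $j_t\ge j-1$ there, since otherwise $j-1$ would be safe at a point with $j_t=j$. So every point belongs to at most three of the sets $\Omega_j$.

Lemmas 3.1, 4.2 and 4.3 now give
$$
\mathbb E(j_{t+1}-j_t)_+\le O(Jn^{-5})+C\sum_{j<J}\Pr(\Omega_j)\le1+3C .
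$$
Summing over $t$ completes the proof. □

## 5. Lower bounds

In this section we turn Theorem 4.4 into statements about optimization. Put
$$
\kappa=\min_{\lambda\ge0}|A\lambda-b|,\qquad R(\lambda,d)=|d-b+A\lambda|+|\min(\lambda,-A^Td)| .
$$
The number $\kappa$ vanishes exactly when $x$ is a KKT point of (NLP). The function $R$ is the KKT residual of (3).

**Theorem 5.1.** *There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$ be even, $m=3n/2$ and $1\le k\le cn$. For a suitable $J$ depending only on $k$, the family (5) has $\varepsilon\ge\exp(-Ck^2\ln n)$. With probability at least $1-n^{-5}$, the matrix $A$ has rank $n$, MFCQ holds, and*
$$
\varepsilon^2\le\kappa\le n\varepsilon^2\ \text{ if }\sigma=0,\qquad \kappa\ge\varepsilon\ \text{ if }\sigma=1. \tag{16}
$$
*In particular, a feasible descent direction then exists.*

*Let any randomized version of Algorithm 2.1 make at most $k$ calls and output $\lambda$, $d$ and a bit. Then:*

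1. *With probability at least $0.95$, no $\gamma\ge0$ satisfies $A^Td\le\gamma e$ and $b^Td>\gamma$. In particular, $d$ is not a feasible descent direction.*
2. *With probability at least $0.95$, $R(\lambda,d)>\varepsilon$.*
3. *The bit correctly tells whether $\kappa\ge\varepsilon$ with probability at most $0.55$.*

**Proof.** Take $J=\lceil100(1+C_0(k+1))\rceil$. For small $c$ we have $J\le n/100$, and $\varepsilon=n^{-2400J^2}$ has the stated size.

Almost surely $\operatorname{rank}A=n$. Assume (A1)–(A3). By (A3), no nonzero $\lambda\ge0$ has $A\lambda=0$, so MFCQ follows from Gordan's theorem. For $\lambda\ge0$, (A3) also gives
$$
|A\lambda-b|\ge|(\lambda-\mu,\varepsilon^2)|\ge\max\{\varepsilon^2,\sigma\varepsilon\}.
$$
If $\sigma=0$, the choice $\lambda=\hat\mu$ gives $\kappa\le n\varepsilon^2$. This proves (16).

Fix the seed. We may assume that exactly $k$ calls are made. Append the call $P=I$, $Q=0$, $r=(\lambda,d)$, so that the output satisfies $\lambda\in X_{k+1}$ and $d\in Y_{k+1}$. By Theorem 4.4, Markov's inequality and Lemma 3.1, with probability at least $0.98$ properties (A1)–(A3) hold and $j=J-1$ is safe at time $k+1$. On this event,
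$$
|b-A\hat\mu|\le n^2\varepsilon,\qquad e^T\hat\mu\le1/2 .
$$

For part 1, suppose that $v=A^Td\le\gamma e$ and $b^Td>\gamma\ge0$. Then $d\ne0$ and $|v_p|\le2\gamma-v_p$ for all $p$. By (S2),
$$
\delta^j\theta^j|d|\le\sum_p\hat\mu_p|v_p|\le\gamma-(A\hat\mu)^Td<n^2\varepsilon|d| .
$$
This is impossible because $\varepsilon=\delta^{3J}$.

For part 2, suppose that $R(\lambda,d)\le\varepsilon$. Put $\lambda^+=\max(\lambda,0)$, $y=\lambda^+-\hat\mu$ and $v=-A^Td$. The negative parts of $\lambda$ and $v$ have norm at most $\varepsilon$. By (S1), $|y|\ge\delta^J/2$. Moreover,
$$
Ay=-d+r_0,\qquad |r_0|\le2n^2\varepsilon,\qquad v=A^T(Ay-r_0).
$$
The bound on $\min(\lambda,v)$ gives $v^T\lambda^+\le\varepsilon(|v|+|\lambda^+|)$ and $-v^T\hat\mu\le\varepsilon$. Using (A3), we get
$$
|y|^2\le|Ay|^2=v^Ty+r_0^TAy\le Cn^3\varepsilon(1+|y|).
$$
But $|y|^2/(1+|y|)\ge\delta^{2J}/8$, a contradiction.

For part 3, note that with probability at least $0.98$ the point lies on a good $(J-1)$-fibre at time $k+1$. The output bit is determined by the transcript, while $\sigma$ belongs to the tail. By Lemma 4.1(2), the two agree on such a fibre with conditional probability at most $(1+1/n)/2$. Together with (16), this proves part 3. Averaging over the seed completes the proof. □

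**Corollary 5.2.** *Let $n\ge n_0$ be even and $m=3n/2$. Consider the linear programs*
$$
\min\ \gamma-b^Td\quad\text{s.t.}\quad A^Td\le\gamma e,\quad\gamma\ge0,\quad-e\le d\le e, \tag{17}
$$
*which have the strictly feasible point $(d,\gamma)=(0,1)$. Suppose that for every $A,b$ a randomized version of Algorithm 2.1 returns, with probability at least $2/3$, a feasible point whose value is within $\exp(-Cn^2\ln n)$ of the optimum. If the absolute constant $C$ is large enough, the algorithm needs $\Omega(n)$ calls in the worst case. Conversely, $n$ calls suffice to solve (17) exactly.*

**Proof.** Apply Theorem 5.1 with $k=\lfloor cn\rfloor$. The solution $d^*$ of (3) satisfies $|d^*|=\kappa$ and $b^Td^*=\kappa^2$. When (16) holds, $(d^*/\kappa,0)$ is feasible for (17) and has value at most $-\varepsilon^2$. An output within $\varepsilon^2/2$ of the optimum therefore has $b^Td>\gamma$. By part 1, this occurs with probability at most $0.05$ after $k$ calls. The upper bound follows by reading $A$. □

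**Theorem 5.3.** *Let $m>n$, with $\min\{n,m-n\}$ larger than an absolute constant. Let $K(n,m)$ be the least number of calls with which a randomized version of Algorithm 2.1 solves Problem (D), with probability at least $2/3$, for every $b$ and every $A$ of rank $n$ satisfying MFCQ. Then*
$$
c\min\{n,m-n\}\le K(n,m)\le\min\{n,m-n+2\}.
$$

**Proof.** The upper bound is Lemma 2.3. For the lower bound, let $l=\min\{m-n,\lfloor(n-1)/2\rfloor\}$. Take $(A',b')$ of size $2l\times3l$ from Theorem 5.1, with the largest admissible $k$.

We have $m-3l\ge n-2l\ge1$. So there is a fixed $(n-2l)\times(m-3l)$ matrix $B$ whose columns are unit coordinate vectors, with each such vector occurring at least once. Put
$$
A=\operatorname{diag}(A',B),\qquad b=(b',0).
$$
The matrix $A$ has rank $n$ and satisfies MFCQ whenever $A'$ has full row rank and satisfies MFCQ. By Remark 2.2, a call for $A$ can be simulated by at most one call for $A'$. A solution of Problem (D) for $(A,b)$ restricts to one for $(A',b')$.

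By (16), with high probability that solution must be a direction. By Theorem 5.1(1), $k=\Omega(l)$ calls find one with probability at most $0.05$. □

**Remark 5.4.** The distribution in Theorem 5.1 does not depend on the algorithm, which may know both the distribution and $\varepsilon$. Part 2 excludes, in this model, any guarantee $R\le\exp(-c\rho^k)$ for (3) under MFCQ with $c>0$ and $\rho>1$ independent of the dimension. It does not exclude global convergence, or asymptotic superlinear convergence on a fixed problem.

## 6. Conclusions

For methods that access the Jacobian only through the systems (4), no fixed number of systems can replace the QP subproblem once linear independence is dropped. Under MFCQ, with $m>n$ active gradients of rank $n$, an exact multiplier or feasible descent direction costs $\Theta(\min\{n,m-n\})$ systems. Randomization, smoothing, regularization and working sets cannot lower this order.

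The results count linear systems. They do not bound the running time of methods that inspect the entries of the Jacobian freely. We do not claim that the accuracy $\exp(-Ck^2\ln n)$ in Theorem 5.1 is sharp, and the randomized complexity at polynomial accuracy is not determined here.

## References

[1] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, in: Proc. STOC, 2022; arXiv:2201.02186.

[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, in: Proc. COLT, 2020; arXiv:1911.02212.

[3] Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973) 345–356.

[4] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

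[5] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[6] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1–14.

[7] J. Diakonikolas, G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805, 2026.

[8] D.L. Donoho, J. Tanner, Sparse nonnegative solution of underdetermined linear equations by linear programming, Proc. Natl. Acad. Sci. USA 102 (2005) 9446–9451.

[9] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: Lecture Notes in Math., vol. 1317, Springer, 1988, pp. 84–106.

[10] Y.T. Lee, A. Sidford, Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.

[11] K. Mulmuley, Lower bounds in a parallel model without bit operations, SIAM J. Comput. 28 (1999) 1460–1509.

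[12] E.R. Panier, A.L. Tits, J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, SIAM J. Control Optim. 26 (1988) 788–811.

[13] H. Qi, L. Qi, A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, SIAM J. Optim. 11 (2000) 113–132.

[14] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996) 233–252.

[15] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.

[16] H. Zhang, G. Li, H. Zhao, A kind of QP-free feasible method, J. Comput. Appl. Math. 224 (2009) 230–241.
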